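# A short proof of the sharp bound on average Bayes accuracy in terms of mutual information

Claude

*Autonomous unpublished manuscript*

These notes reprove Theorem 3.1 of [Zheng and Benjamini 2016], for every $k\ge 2$ and all joint densities on Euclidean space, using the quantile transform and Gibbs' inequality.

## 1 Introduction

Let $(X,Y)$ be a pair of random vectors with joint density $p(x,y)$ and marginal densities $p(x)$, $p(y)$. Fix an integer $k\ge2$. Put

$$L(x,y)=\frac{p(x,y)}{p(x)p(y)}$$

where both marginals are positive and finite, and $L=0$ elsewhere. Then $p(x,y)=p(x)p(y)L(x,y)$ almost everywhere. Integrating out $x$ shows that $\mathbf E L(X,y)=1$ for almost every $y$ under $p(y)$. Here and below, expectations at a fixed $y$ use the marginal law $p(x)$.

The mutual information is

$$\mathrm I[p]=\int j(y)\,p(y)\,dy,\qquad\text{where}\quad j(y)=\mathbf E\big[L(X,y)\log L(X,y)\big].\tag{1}$$

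To define the $k$-class *average Bayes accuracy*, take independent candidates $X_1,\dots,X_k$ from $p(x)$ and an independent uniform label $Z\in\{1,\dots,k\}$, and generate $Y$ from $p(y|X_Z)$. The accuracy is the best probability of recovering the label,

$$\mathrm{ABA}_k[p]=\sup_f\Pr[f(X_1,\dots,X_k,Y)=Z],$$

over measurable rules $f$. It has the following standard expression.

**Theorem 1.1** *For every joint density $p$,*

$$\mathrm{ABA}_k[p]=\int a(y)\,p(y)\,dy,\qquad\textit{where}\quad a(y)=\frac1k\,\mathbf E\max_{1\le i\le k}L(X_i,y).\tag{2}$$

**Proof.** The joint density of $(Z,X_1,\dots,X_k,Y)$ is $k^{-1}p(x_1)\cdots p(x_k)\,p(y)L(x_z,y)$. A rule $f$ therefore succeeds with probability

$$\frac1k\int \mathbf E\,L\big(X_{f(X_1,\dots,X_k,y)},y\big)\,p(y)\,dy .$$

This is at most the integral in (2), with equality when $f$ picks the first index maximizing $L(x_i,y)$. □

## 2 Problem formulation

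Write $\mathcal P$ for the set of joint densities, with $X$ and $Y$ of arbitrary finite dimensions. We want the highest accuracy compatible with $\iota$ nats of information,

$$C_k(\iota)=\sup\{\mathrm{ABA}_k[p]: p\in\mathcal P,\ \mathrm I[p]\le\iota\}.$$

The formula for $C_k$ is due to [Zheng and Benjamini 2016], whose argument is the only earlier proof we know. (The dissertation [Zheng 2017] also relates accuracy to information; we have not compared its text.) That argument has three stages:

1. Truncation and auxiliary variables reduce the problem to uniform marginals.
2. For each $y$, a variational problem over monotone functions is solved by compactness, Lagrange multipliers, two interval-decomposition lemmas and a case analysis of perturbations.
3. The results are averaged over $y$ using a concavity lemma, which is stated there without proof.

We keep three of their ideas: conditioning on $y$, passing to quantile functions, and using a cyclic shift for the extremal example. The three stages themselves can be dropped. The likelihood ratio $L$ makes the first unnecessary. The second becomes one line of Gibbs' inequality, because the optimizer over *all* densities is already monotone. The third disappears because we use the same linear bound for every $y$.

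The tools are classical. Sharp bounds on an expected maximum under a variance constraint appear in [Gumbel 1954] and [Hartley and David 1954]. The method of applying an integral inequality to the quantile function goes back to [Moriguti 1953]; see also [Papadatos 2018]. Lemma 3.3 below is the Gibbs variational principle, also known as the Donsker–Varadhan inequality. For $k=2$, the same exponential tilt of a uniform quantile gives the optimal tradeoff between win rate and divergence in [Gui, Gârbacea and Veitch 2024].

Accuracy can also be written as the $(k-1)$st moment of a rank. This is done in [Zheng, Achanta and Benjamini 2017] in the absence of ties, and in [Elkayam and Feder 2026] with randomized tie-breaking. Those formulas could replace Lemma 3.2, but working with the value of the maximum avoids ranks and tie-breaking altogether.

### 2.1 Notation

Logarithms are natural, and $0\log0=0$. The variables $U,U_1,\dots,U_k$ are independent and uniform on $(0,1)$. For a probability density $q$ on $(0,1)$, set

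$$A[q]=\int_0^1q(t)\,t^{k-1}dt,\qquad J[q]=\int_0^1q(t)\log q(t)\,dt .$$

Since $u\log u\ge-1$, the quantities $J[q]$, $j(y)$ and $\mathrm I[p]$ are well defined, possibly as $+\infty$. The functions $a$ and $j$ are measurable by Tonelli's theorem.

## 3 Theory

We prove the following.

**Theorem 3.1** *Let $k\ge2$, and for $c\ge0$ define*

$$Q_c(t)=\exp\big[ct^{k-1}-\Lambda(c)\big],\qquad \Lambda(c)=\log\int_0^1\exp[ct^{k-1}]\,dt .$$

*For each $\iota>0$ there is a number $c_\iota>0$ with*

$$\int_0^1Q_{c_\iota}(t)\log Q_{c_\iota}(t)\,dt=\iota ,$$

*and for any such number,*

$$C_k(\iota)=\int_0^1Q_{c_\iota}(t)\,t^{k-1}dt .$$

*The supremum defining $C_k(\iota)$ is attained by a density on the unit square.*

The condition $k\ge2$ is implicit in the original statement: for $k=1$ we have $Q_c\equiv1$, and no $c_\iota$ exists.

The proof expresses $a(y)$ and $j(y)$ as integrals over $(0,1)$ and then compares the two integrals.

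### 3.1 Reduction

**Lemma 3.2** *Suppose $\mathbf EL(X,y)=1$. Then there is a nondecreasing probability density $q$ on $(0,1)$ such that $q(U)$ has the law of $L(X,y)$. Any such $q$ satisfies*

$$a(y)=A[q],\qquad j(y)=J[q].$$

**Proof.** Let $F$ be the distribution function of $L(X,y)$, and take $q(t)=\inf\{s:F(s)\ge t\}$. This function is nonnegative and nondecreasing. Since $q(t)\le s$ exactly when $t\le F(s)$, the variable $q(U)$ has distribution function $F$. In particular, $\int_0^1 q=\mathbf EL(X,y)=1$.

For any $q$ as in the statement, equality of laws gives $j(y)=J[q]$. Monotonicity gives $\max_iq(U_i)=q(\max_iU_i)$, and $\max_iU_i$ has density $kt^{k-1}$. Hence $a(y)=k^{-1}\mathbf E\,q(\max_iU_i)=A[q]$. □

### 3.2 Optimization

Two facts about $Q_c$ are needed.

**Lemma 3.3** *For every $c\ge0$ and every probability density $q$ on $(0,1)$,*

$$cA[q]\le J[q]+\Lambda(c),$$

*with equality if and only if $q=Q_c$ almost everywhere.*

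**Lemma 3.4** *On $[0,\infty)$, the function $c\mapsto J[Q_c]$ takes every value $\iota>0$.*

**Proof of Lemma 3.3.** For $u\ge0$ and $v>0$ we have $u\log(u/v)\ge u-v$, with equality exactly when $u=v$. Therefore

$$J[q]+\Lambda(c)-cA[q]=\int_0^1q\log\frac q{Q_c}\ \ge\ \int_0^1(q-Q_c)=0,$$

and equality holds exactly when $q=Q_c$ almost everywhere. □

**Proof of Lemma 3.4.** The function is continuous, since $Q_c(t)$ is positive and jointly continuous on $[0,\infty)\times[0,1]$. It vanishes at $c=0$. By the intermediate value theorem, it suffices to show that it tends to infinity.

For $0<t<s<1$ we have $e^{\Lambda(c)}\ge(1-s)\exp[cs^{k-1}]$, so

$$Q_c(t)\le\frac{\exp[-c(s^{k-1}-t^{k-1})]}{1-s}\longrightarrow0\qquad(c\to\infty).$$

For any $M>0$, the function $u\log u-Mu$ is bounded below on $[0,\infty)$ and tends to $0$ as $u\to0$. Fatou's lemma gives

$$\liminf_{c\to\infty}\big(J[Q_c]-M\big)=\liminf_{c\to\infty}\int_0^1\big(Q_c\log Q_c-MQ_c\big)\ge0 .$$

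Since $M$ is arbitrary, $J[Q_c]\to\infty$. □

**Proof of Theorem 3.1.** Take any $c$ with $J[Q_c]=\iota$. One exists by Lemma 3.4, and it is positive because $J[Q_0]=0$. The equality case of Lemma 3.3 gives $cA[Q_c]=\iota+\Lambda(c)$.

*Upper bound.* Let $p\in\mathcal P$ have $\mathrm I[p]\le\iota$. By Lemmas 3.2 and 3.3, for almost every $y$ under $p(y)$,

$$c\,a(y)\le j(y)+\Lambda(c).$$

Integrating against $p(y)$ and using (1) and (2), we obtain

$$c\,\mathrm{ABA}_k[p]\le\mathrm I[p]+\Lambda(c)\le\iota+\Lambda(c)=cA[Q_c].$$

Thus $C_k(\iota)\le A[Q_c]$.

*Attainment.* On $[0,1)^2$, define

$$p(x,y)=Q_c\big((x+y)\bmod1\big).$$

A shift modulo $1$ preserves the uniform law. So $p$ is a density with uniform marginals, and for every $y\in[0,1)$ the variable $L(X,y)=p(X,y)$ has the law of $Q_c(U)$. Since $Q_c$ is nondecreasing, Lemma 3.2 gives $j(y)=J[Q_c]=\iota$ and $a(y)=A[Q_c]$. Hence $\mathrm I[p]=\iota$ and $\mathrm{ABA}_k[p]=A[Q_c]$. □

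**Remark.** The upper-bound argument gives $c\,C_k(\iota)\le\iota+\Lambda(c)$ for every $c>0$, with equality at $c_\iota$. Consequently,

$$C_k(\iota)=\min_{c>0}\frac{\iota+\Lambda(c)}{c}\qquad(\iota>0).$$

A minimum of affine functions is concave, so the concavity assumed in the original argument (Lemma 3.9 there) follows as a corollary.
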